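# Laws of the logarithm for kernel M-estimators over all symmetric convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the standardized maximal deviation of a kernel M-estimator can be when the loss is chosen after seeing the data. We assume symmetric errors, a smooth positive joint density, and a bandwidth $h_n=n^{-\alpha+o(1)}$ with negligible bias. The self-normalized estimating function, maximized over the design point and over all even convex losses, then obeys an almost sure law of the logarithm. The limiting constant is larger than the classical one, depends only on $\alpha$, and is given by a cubic equation. For $h_n=n^{-1/5}$ the inflation factor is $(2\cos\frac{2\pi}{9})^{3/2}=1.896\ldots$ We also obtain the exact law for the estimators themselves under bounds on efficiency and gross-error sensitivity, provided the sensitivity bound is polynomially smaller than $(nh_n)^{1/2}$. If it is polynomially larger, the limit is infinite.

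*Key words:* M-smoother, uniform law of the logarithm, data-driven loss, gross-error sensitivity, concave majorant.

## 1. Introduction

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\ldots$ of a real pair $(X,Y)$ with density $f(x,y)$, and write $g$ for the density of $X$. Suppose that, given $X=x$, the law of $Y$ is symmetric about $m(x)$. Let $\Psi$ be the set of all odd nondecreasing functions $\psi:\mathbb R\to\mathbb R$. Its members, which we call scores, are the derivatives of even convex losses. Given a kernel $K$ and a bandwidth $h=h_n$, put $K_i=K((x-X_i)/h)$. The M-smoother $\hat m_{n;\psi}(x)$ is any point such that
$$t\mapsto \sum_{i=1}^n K_i\,\psi(Y_i-t)$$
is nonnegative to its left and nonpositive to its right. The associated self-normalized statistic is
$$T_n(x,t;\psi)=\frac{\sum_{i} K_i\,\psi(Y_i-t)}{\big\{\sum_{i} K_i^2\,\psi^2(Y_i-t)\big\}^{1/2}},\qquad 0/0:=0. \tag{1.1}$$

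For a fixed regular score, the largest error of $\hat m_{n;\psi}$ on an interval is asymptotically $\{2\log(1/h_n)\}^{1/2}$ standard errors. By symmetry, all scores estimate the same curve, so it is tempting to inspect the residuals before choosing one. How many standard errors must a confidence band then allow?

This question is suggested by Blondin [2], who states the exact law of the logarithm for a fixed score and extends it, in his Remark 2.1, to bounded VC subgraph classes of scores. The full class $\Psi$ is neither bounded nor VC. We show that it still obeys an exact law, with a different constant. The reason is that a monotone score can fit the signs of the extreme residuals on about $\log(nh_n)$ scales. This number is comparable with $\log(1/h_n)$, so the search over losses and the search over design points contribute at the same order.

Uniform rates for M-smoothers go back to Härdle, Janssen and Serfling [13], and the limit distribution of their maximal deviation to Härdle [12]. Exact laws for kernel estimators, including versions uniform over VC-type classes or over bandwidths, are due to Einmahl and Mason [6], Deheuvels and Mason [5], and Varron and Van Keilegom [16]. In those laws the constant is determined by the largest variance in the class. Data-driven losses are studied by Hall and Jones [10] and Chichignoud and Lederer [4]. Feng, Kao, Xu and Samworth [7] learn the best convex loss in linear regression by cross-fitting. These three works analyse particular selection rules. Howard and Pimentel [14] obtain signed rank tests that are uniform over the truncations of a given score.

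Our main combinatorial tool is the lemma of Spitzer [15], as generalized by Brunk [3]; see Abramson and Pitman [1] for a modern account. The closest results for a single window are the central limit theorem of Groeneboom and Pyke [9] for the squared slopes of a concave majorant, and the asymptotics for Weyl cones in [8]. I know of no earlier law of the logarithm over all scores. Section 2 states the results and Section 3 proves them.

## 2. Results

Let $I$ be a nondegenerate compact interval contained in the interior of a compact interval $J$. Write $\ell=\ell_n=\log(1/h_n)$, $\Lambda=1+|\log f|$ and $\|K\|^2=\int K^2$.

**(A.1)** For $x\in J$, the function $r\mapsto f(x,m(x)+r)$ is even, and $m$ is Lipschitz on $J$.

**(A.2)** On $J\times\mathbb R$, $f$ is bounded, positive and twice continuously differentiable. The partial derivatives of $\log f$ of orders one and two are bounded in absolute value by $C\Lambda^q$, for some $C,q>0$. Moreover, $\sup_{x\in J}\int f(x,y)^{1-a}dy<\infty$ for some $a\in(0,1)$.

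**(A.3)** $K$ is a bounded even probability density, nonincreasing on $[0,\infty)$, positive on $(-1,1)$ and zero outside $[-1,1]$.

**(A.4)** $h_n\searrow0$, $nh_n\nearrow\infty$, $nh_n^5/\ell_n\to0$, and $\ell_n/\log n\to\alpha<1$.

Condition (A.2) asks for more smoothness than [2], but requires no finite mean. It holds for $Y=m(X)+s(X)\varepsilon$ when $g,m,s$ are $C^2$, $g,s>0$, and $\varepsilon$ is independent of $X$ with a normal, logistic or Student law (Cauchy included), or a finite mixture of centred normal laws. Condition (A.4) forces $\alpha\ge1/5$ and allows $h_n=n^{-1/5}$. Set
$$\rho^*=\lim_{n\to\infty}\frac{\log (nh_n)^{1/2}}{\ell_n}=\frac{1-\alpha}{2\alpha}.$$
For $\rho>0$, define
$$\kappa(\rho)=\Big\{\frac{\rho u^3}{2}\Big\}^{1/2},\qquad\text{where } u>1 \text{ solves }\ u^3-3u+2=\frac2\rho. \tag{2.1}$$

**Theorem 2.1** *Under (A.1–4), with probability one,*
$$\lim_{n\to\infty}\ \{2\log(1/h_n)\}^{-1/2}\sup_{x\in I}\ \sup_{\psi\in\Psi}\ \pm T_n(x,m(x);\psi)=\kappa(\rho^*).$$

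Some values of the constant are as follows.

| $h_n$ | $\rho^*$ | $\kappa(\rho^*)$ |
|---|---|---|
| $n^{-1/5}$ | $2$ | $(2\cos\frac{2\pi}9)^{3/2}\approx1.896$ |
| $n^{-1/3}$ | $1$ | $(3\sqrt3/2)^{1/2}\approx1.612$ |
| $n^{-1/2}$ | $1/2$ | $\sqrt2$ |

Since (1.1) involves only finitely many values of $\psi$, the supremum is unchanged if we allow only bounded smooth scores.

We now turn to the estimators, and to the question of which scores cause the inflation. Let $\Psi_b$ be the set of bounded nonzero scores. For $\psi\in\Psi_b$, set
$$v_\psi(x)=\mathbb E[\psi^2(Y-m(x))\mid X=x],\qquad w_\psi(x)=\frac1{g(x)}\int f(x,m(x)+r)\,d\psi(r).$$
For smooth $\psi$, $w_\psi(x)$ is the conditional mean of $\psi'(Y-m(x))$. The asymptotic variance, the gross-error sensitivity of Hampel [11], and the efficiency among convex losses are, respectively,
$$\sigma^2_\psi(x)=\frac{v_\psi(x)\|K\|^2}{g(x)w_\psi^2(x)},\qquad \gamma_\psi(x)=\frac{\|\psi\|_\infty}{w_\psi(x)},\qquad \operatorname{eff}_\psi(x)=\frac{\inf_{\phi\in\Psi_b}\sigma_\phi^2(x)}{\sigma^2_\psi(x)}.$$

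For $\rho,y\ge0$, put $L_\rho(\lambda)=\rho\{(1-\lambda)^{-1/2}-1\}$ and
$$H_\rho(y)=\sup_{0\le\lambda<1}\{\lambda y-L_\rho(\lambda)\}=\begin{cases}0,&y\le\rho/2,\\ y-\frac32(2\rho^2y)^{1/3}+\rho,&y\ge\rho/2.\end{cases}$$
For $0\le\tau\le1$, define
$$\kappa(\rho,\tau)=\max\Big\{\sqrt{\theta y_0}+\sqrt{(1-\theta)y_1}\ :\ \tau\le\theta\le1,\ \ y_0,y_1\ge0,\ \ y_0+H_\rho(y_1)\le1\Big\}. \tag{2.2}$$

**Theorem 2.2** *Assume (A.1–4). Let $0\le\tau<1$, and let $\gamma_n\to\infty$ with $\log\gamma_n/\ell_n\to\rho\in[0,\infty]$. Call $(x,\psi)\in I\times\Psi_b$ admissible if $\gamma_\psi(x)\le\gamma_n$ and $\operatorname{eff}_\psi(x)\ge\tau$, and set*
$$D_n^\pm=\Big\{\frac{nh_n}{2\log(1/h_n)}\Big\}^{1/2}\sup_{(x,\psi)\ \mathrm{admissible}}\ \pm\frac{\hat m_{n;\psi}(x)-m(x)}{\sigma_\psi(x)}.$$

*(i) If $\rho<\rho^*$, then $D_n^\pm\to\kappa(\rho,\tau)$ almost surely.*

*(ii) If $\rho>\rho^*$, then $D_n^\pm\to\infty$ almost surely.*

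The boundary case $\rho=\rho^*$ is not treated here.

**Remark 2.1** The function $H_\rho(y)$ is jointly continuous, convex in $y$, zero at $y=0$, and tends to infinity with $y$. Hence the maximum in (2.2) is continuous in $\rho$, in $\tau$, and in the right-hand side of its last constraint.

Since $H_\rho$ is nondecreasing and 1-Lipschitz, $\kappa(\rho,0)^2$ solves $H_\rho(y)=1$. Substituting $y=\rho u^3/2$ gives $\kappa(\rho,0)=\kappa(\rho)$.

Clearly $\kappa(0,\tau)=\kappa(\rho,1)=1$. In all other cases, the choice $y_0=1$, $y_1=\rho/2$ gives
$$\kappa(\rho,\tau)\ge\max_{\tau\le\theta\le1}\big\{\sqrt\theta+\sqrt{\rho(1-\theta)/2}\big\}>1.$$
For example, with $h_n=n^{-1/5}$ and $\gamma_n=n^{1/5}$, the constant exceeds $1.13$ even among scores that are at least 95% efficient.

### On confidence bands with a data-driven loss

The next statement follows directly from the two theorems and Remark 2.1. It involves no sample splitting.

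**Corollary 2.1** *Assume (A.1–4).*

*(i) Let $B_n(x;\psi)=\{t:|T_n(x,t;\psi)|\le c\sqrt{2\ell_n}\}$. If $c>\kappa(\rho^*)$, then almost surely, for all large $n$, $m(x)\in B_n(x;\psi)$ for every $x\in I$ and every $\psi\in\Psi$. If $c<\kappa(\rho^*)$, then almost surely this fails for all large $n$.*

*(ii) Let $\hat\psi=\hat\psi_{n,x}\in\Psi_b$ depend on the data in any way. Suppose that almost surely $\sup_{x\in I}\gamma_{\hat\psi}(x)\le\gamma_n$ for large $n$, with $\gamma_n$ as in Theorem 2.2(i). If $\rho=0$, or if $\inf_{x\in I}\operatorname{eff}_{\hat\psi}(x)\to1$ almost surely, then*
$$\limsup_{n\to\infty}\Big\{\frac{nh_n}{2\ell_n}\Big\}^{1/2}\sup_{x\in I}\frac{|\hat m_{n;\hat\psi}(x)-m(x)|}{\sigma_{\hat\psi}(x)}\le1\quad\text{a.s.}$$

## 3. Proofs

The argument has three parts. We first reduce the supremum to a sparse grid of pairs $(n,x)$. In a single window, we then express the supremum over $\psi$ through the concave majorant of a random walk and compute its exponential moments. Finally, a union bound gives the upper limits and disjoint windows give the lower limits. Replacing $Y$ by $-Y$, it suffices to treat the sign $+$.

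Write $R_i=Y_i-m(x)$, let $p_x$ be the conditional law of $Y-m(x)$ given $X=x$, and put
$$S(\psi)=\sum_i K_i\psi(R_i),\qquad V(\psi)=\sum_i K_i^2\psi^2(R_i),\qquad T(\psi)=S(\psi)/V(\psi)^{1/2}.$$
The *window* at $x$ consists of the observations with $|X_i-x|\le h$. The symbol $\omega_n$ stands for any sequence that is $O(n^{-k})$ for every $k$. Constants $C$ may change from line to line. All $o$ and $O$ terms are uniform in $x\in I$ and in the scores and sets under consideration. Note that $\ell\asymp\log n\asymp\log(nh)$.

### Preliminary estimates

By (A.2), $\sup_{x\in J}\int e^{a\Lambda}f\,dy<\infty$. In particular, $x\mapsto f(x,\cdot)$ is Lipschitz into $L^1$, and $g$ is continuous and positive on $J$.

Call $(x,y)$ *regular* if $\Lambda(x,y)\le\ell^2$. Fix $c>0$. Along a segment of length at most $n^{-c}$ that starts at a regular point, $\log f$ varies by $o(1)$, because its gradient is $O(\ell^{2q})$ as long as $\Lambda\le2\ell^2$. Consequently, points within $n^{-c}$ of an irregular point satisfy $\Lambda\ge\ell^2-1$. On the set $\{\Lambda\ge\ell^2-1\}$, both $f$ and its integral in $y$ are at most $\omega_n$. Hence, for $|x'-x|+|d|\le n^{-c}$ and all Borel sets $B$,
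$$\begin{aligned}f(x',y+d)&=(1+o(1))f(x,y)+O(\omega_n),\\ \int_Bf(x',y+d)\,dy&=(1+o(1))\int_Bf(x,y)\,dy+O(\omega_n).\end{aligned} \tag{3.1}$$
At regular points, Taylor's formula gives, for $|u|\le1$,
$$f(x+hu,y)+f(x-hu,y)=2f(x,y)\big\{1+O(h^2\Lambda(x,y)^{2q})\big\}. \tag{3.2}$$
Integration by parts and Hölder's inequality give
$$w_\psi(x)=-\int\psi(r)\,\partial_y\log f(x,m(x)+r)\,p_x(dr)\le C\,v_\psi(x)^{1/2}\,p_x(\psi\ne0)^{1/4}. \tag{3.3}$$
Thus $i(x):=\sup_{\psi\in\Psi_b}w_\psi^2/v_\psi$ is bounded. Taking $\psi=\operatorname{sgn}$ shows that it is also bounded away from zero. We have $\operatorname{eff}_\psi=w_\psi^2/(i\,v_\psi)$.

A *tail set* with threshold $t$ is a set $A=\{|r|>t\}$ with $t\ge0$, or $A=\{|r|\ge t\}$ with $t>0$. Put $\chi_A=\operatorname{sgn}\cdot1_A$. If $\psi\in\Psi_b$ and $b=\|\psi\|_\infty$, then $A_s=\{|\psi|>s\}$ is a tail set for $0\le s<b$. Denoting its threshold by $t_s$, we have
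$$\psi=\int_0^b\chi_{A_s}ds,\qquad \psi^2=\int_0^b2s\,1_{A_s}ds,\qquad g(x)w_\psi(x)=2\int_0^bf(x,m(x)+t_s)\,ds. \tag{3.4}$$

**Lemma 3.1** *For each $c\in(0,1/2)$ there is a constant $C$ such that, almost surely for large $n$, for all $0\le j<k\le n$ and all rectangles $B\subset\mathbb R^2$, bounded or not,*
$$\Big|\sum_{j<i\le k}1_B(X_i,Y_i)-\mu\Big|\le C+n^c\sqrt\mu,\qquad\text{where }\mu=(k-j)\,\mathbb P\{(X,Y)\in B\}.$$

**Proof.** Consider first the rectangles determined by the marginal quantiles of orders $0,n^{-2},2n^{-2},\ldots,1$. This gives $O(n^{10})$ triples $(j,k,B)$. If $\mu\ge n^{-c}$, Bernstein's inequality bounds the failure probability by $2\exp(-n^{c/2}/4)$. If $\mu<n^{-c}$, the count reaches an integer $C$ with probability at most $\mu^C\le n^{-cC}$. For large $C$ the Borel–Cantelli lemma applies. Any other rectangle lies between two such rectangles, the inner one possibly empty, whose expected counts differ by $O(1/n)$. □

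The level sets of $K$ are intervals. Integrate Lemma 3.1 over these levels, and use (3.1) together with $n^c\sqrt\mu\le n^{-c}\mu+n^{3c}$. We find that almost surely, for every $c>0$, $j\in\{1,2\}$ and all intervals $B$,
$$\sum_iK_i^j1_B(R_i)=(1+o(1))\,nh\,g(x)\,p_x(B)\int K^j+O(n^c). \tag{3.5}$$
Likewise, each window contains $(2+o(1))nh\,g(x)$ observations. By (3.4),
$$V(\psi)=(1+o(1))\,nh\,g(x)v_\psi(x)\|K\|^2+O(n^c\|\psi\|_\infty^2). \tag{3.6}$$

Next, $\chi_A(r)-\chi_A(r-d)$ equals $\operatorname{sgn}(d)$ times the sum of the indicators of two intervals of length $|d|$, adjacent to $t$ and $-t$. Therefore (3.1), (3.4) and (3.5) give, for $|d|\le n^{-c_0}$ with $c_0>0$ fixed,
$$\sum_iK_i\psi(R_i-d)=S(\psi)-(1+o(1))\,nh\,g(x)w_\psi(x)\,d+O(n^c\|\psi\|_\infty). \tag{3.7}$$

### Reduction to a grid

Fix $\eta\in(0,1)$. For $x,x'\in I$, call $(n',x')$ a *neighbour* of $(n,x)$ if
$$n'\le n\le n'+(n')^{1-\eta},\qquad |x-x'|\le(n')^{-\eta}h_{n'}.$$
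Primes on $S,V,T$ indicate evaluation at $(n',x')$.

**Lemma 3.2** *Fix $\zeta>0$. Almost surely, uniformly over neighbours and over $\psi\in\Psi_b$ satisfying*
$$V(\psi)\ge\zeta\ell\,\|\psi\|_\infty^2, \tag{3.8}$$
*we have $V'(\psi)=(1+o(1))V(\psi)$ and $S'(\psi)=S(\psi)+o(\{\ell V(\psi)\}^{1/2})$.*

**Proof.** Let $A$ be a tail set with threshold $t$. Write $S_A=S(\chi_A)$, $V_A=V(\chi_A)$, $\mu=nh\,p_x(A)$ and $\delta=n^{-\eta}$. By (A.4), $h\le h_{n'}\le(1+C\delta)h$.

After decomposing the kernel into level sets, $S_A$ and $V_A$ are mixtures of signed counts in boxes. Each box is the product of a range of indices, an $X$-interval and a $Y$-half-line. Pass from $(n,x)$ to $(n',x')$ by changing these three factors in turn. The index range changes by $O(\delta n)$, and the endpoints of the other two factors move by $O(\delta h)$. Since (3.1) implies
$$h\,f(x,m(x)+t)\le Cp_x(A)+\omega_n,$$
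the difference consists of boundedly many boxes, each with expected count at most $C\delta\mu+\omega_n$. Lemma 3.1, with $c=\eta/4$, shows that $S_A-S_A'$ and $V_A-V'_A$ differ from their expectations by at most $C+Cn^{-\eta/4}\sqrt\mu$. Also, $|\mathbb E(V_A-V_A')|\le C\delta\mu+\omega_n$.

By (A.1), (3.2) and Hölder's inequality,
$$|\mathbb ES_A|\le Cnh^3\int_A\Lambda(x,m(x)+r)^{2q}\,p_x(dr)+\omega_n\le Cnh^3p_x(A)^{3/4}+\omega_n.$$
By (3.1), the same final bound holds for $|\mathbb ES'_A|$. Finally, (3.5) gives $\mu\le CV_A+O(n^c)$ for every $c>0$. Taking $c$ small, we obtain
$$\begin{aligned}|V_A-V_A'|&\le C+Cn^{-\eta/4}V_A,\\ |S_A-S_A'|&\le C+Cn^{-\eta/4}V_A^{1/2}+C(nh^5)^{1/2}(nh)^{-1/4}V_A^{3/4}.\end{aligned}$$

Now integrate as in (3.4), with $b=\|\psi\|_\infty$ and $V=V(\psi)$. By (3.8), $b^2=o(V)$, and the first assertion follows. For the second, the inequality $V_{A_s}\le\min(Cnh,V/s^2)$ gives
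$$\int_0^bV_{A_s}^{1/2}ds\le C\ell\sqrt V,\qquad \int_0^bV_{A_s}^{3/4}ds\le C(nh)^{1/4}\sqrt V.$$
Thus $|S(\psi)-S'(\psi)|\le\{o(1)+C(nh^5)^{1/2}\}\sqrt V$, and $nh^5=o(\ell)$. □

Condition (3.8) can be enforced at little cost.

**Lemma 3.3** *For each $\epsilon>0$ there is $\zeta>0$ such that the following holds almost surely for large $n$. For every $x\in I$ and every $\psi\in\Psi$ with $T(\psi)>\sqrt{\epsilon\ell}$, some $\tilde\psi\in\Psi_b$ satisfies (3.8) and $T(\psi)\le T(\tilde\psi)+\sqrt{\epsilon\ell}$.*

**Proof.** Let $b$ be the $\lceil\epsilon\ell\rceil$-th largest value of $|\psi(R_i)|$ in the window, and let $\tilde\psi$ be $\psi$ clipped at $\pm b$. Fewer than $\epsilon\ell$ terms change, so the Cauchy–Schwarz inequality gives
$$S(\psi)\le S(\tilde\psi)+\{\epsilon\ell V(\psi)\}^{1/2}.$$
Hence $S(\tilde\psi)>0$ and $b>0$. As $V(\tilde\psi)\le V(\psi)$, the inequality for $T$ follows.

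To prove (3.8), fix a small $\delta>0$ and take a $\delta h$-net of $I$. For each net point $x_0$, condition on the set of indices with $|X_i-x_0|\le(1+\delta)h$ and on their responses $Y_i$. Outside an event of probability $\omega_n$, all the corresponding points $(x_0,Y_i)$ are regular. Call such an index *outer* if $|X_i-x_0|>(1-2\delta)h$. Conditionally, the indices are outer independently, each with probability at most $4\delta$. A given set of $k$ indices therefore has an outer majority with probability at most $2^k(4\delta)^{k/2}$.

Conditions of the form "$Y_i$ lies outside an interval" define at most $(n+1)^2$ sets of indices. Choose $\delta$ so that $(16\delta)^{\epsilon\ell/2}\le n^{-5}$ for large $n$. By the Borel–Cantelli lemma, eventually no such set with at least $\epsilon\ell$ elements has an outer majority, at any net point.

Apply this to the set defined by $|\psi(Y_i-m(x))|\ge b$, with $|x-x_0|\le\delta h$. Its non-outer indices have $K_i\ge K(1-\delta)>0$. Thus $V(\tilde\psi)\ge\frac12\epsilon\ell K(1-\delta)^2b^2$. □

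### A single window

Given which $N$ observations lie in the window at $x$, their pairs $(U_i,R_i)$, with $U_i=|X_i-x|/h$, are independent with a common law $\pi$. Let $\pi_0$ be the product of the uniform law on $(0,1)$ and $p_x$.

**Lemma 3.4** *For fixed $p>1$, uniformly over $N\le Cnh$ and events $E$,*
$$\pi^N(E)\le e^{o(\ell)}\,\pi_0^N(E)^{1-1/p}+\omega_n.$$
*The same holds with $\pi$ and $\pi_0$ interchanged.*

**Proof.** Let $G$ be the set of $(u,r)$ for which $(x,m(x)+r)$ is regular. Its complement has mass $O(\omega_n)$ under both laws. Integrating (3.2) gives $\mathbb P(|X-x|\le h)=2hg(x)(1+O(h^2))$. Hence, on $G$,
$$d\pi/d\pi_0=1+\Delta,\qquad |\Delta|\le Ch^2\Lambda^{2q}=o(1).$$
Since $\int_G\Delta\,d\pi_0=O(\omega_n)$, a second-order expansion yields $\int_G(1+\Delta)^sd\pi_0\le1+C_sh^4$ for every real $s$. Apply Hölder's inequality on $G^N$, with $s=p$ for the first assertion and $s=1-p$ for the second. In both cases $Nh^4=o(\ell)$. □

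Order the window by decreasing $|R_i|$ and set $\xi_i=K(U_i)\operatorname{sgn}R_i$. For fixed $x$, there are almost surely no ties and no zero $\xi_i$. Under $\pi_0^N$, the $\xi_i$ are independent and distributed as $K(U)$ times an independent fair sign, with $U$ uniform. As $\psi$ ranges over $\Psi$, the values $a_i=\psi(|R_i|)$ range over all sequences $a_1\ge\dots\ge a_N\ge0$, and
$$S(\psi)=\sum a_i\xi_i,\qquad V(\psi)=\sum a_i^2\xi_i^2.$$

Consider the planar walk $(\mathsf V_j,\mathsf S_j)=\sum_{i\le j}(\xi_i^2,\xi_i)$, $0\le j\le N$. Let $\hat a_i$ be the slope of its least concave majorant on $(\mathsf V_{i-1},\mathsf V_i)$. Summation by parts gives
$$\sum a_i\xi_i\le\sum a_i\hat a_i\xi_i^2. \tag{3.9}$$
Equality holds if $a_i$ is a function of $\hat a_i$, because the majorant meets the walk at its vertices and endpoints. In particular,
$$\sup_{\psi\in\Psi}T(\psi)=Q^{1/2},\qquad Q:=\sum(\hat a_i^+)^2\xi_i^2. \tag{3.10}$$

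Given $\rho\in(0,\rho^*]$, let $\beta_0=\ell^2(nh)^{-1/2}$. Let $\beta_1=h^{-\rho}(nh)^{-1/2}$ if $\rho<\rho^*$, and $\beta_1=\infty$ if $\rho=\rho^*$. Define
$$Q_0=\sum\hat a_i^2\xi_i^2\,1\{0<\hat a_i\le\beta_0\},\qquad Q_1=\sum\hat a_i^2\xi_i^2\,1\{\beta_0<\hat a_i\le\beta_1\}.$$

**Theorem 3.1** *Fix $\lambda_0,\lambda_1\in[0,1)$ and $y\ge0$. Under $\pi_0^N$, uniformly for $nh/\ell^4\le N\le nh\ell$,*
$$\ell^{-1}\log\mathbb E\exp\{\tfrac12(\lambda_0Q_0+\lambda_1Q_1)\}\to L_\rho(\lambda_1), \tag{3.11}$$
$$\mathbb P(Q_1\ge2y\ell)\ge\exp\{-(H_\rho(y)+o(1))\ell\}. \tag{3.12}$$

**Proof.** We recall the Spitzer–Brunk argument. Take $N$ planar steps with positive first coordinates, and suppose that distinct nonempty subsets have sums of distinct slopes. Each cycle of a permutation of the steps has exactly one rotation whose path stays below its chord. Concatenating these paths by decreasing slope produces an ordering of the steps. This map is a bijection: its inverse turns the faces of the concave majorant into cycles.

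It follows that the majorant of a uniformly random ordering has the same law as the polygon obtained by sorting the cycle sums of a uniform permutation by decreasing slope. Both polygons depend continuously on the second coordinates of the steps. The equality in law therefore holds without the assumption of distinct slopes.

Put $F(a)=\frac12a^2\{\lambda_01_{(0,\beta_0]}(a)+\lambda_11_{(\beta_0,\beta_1]}(a)\}$, and
$$M_N=\mathbb E\exp\sum_{i\le N}\xi_i^2F(\hat a_i),\qquad c_j=\mathbb E\exp\{\mathsf V_jF(\mathsf S_j/\mathsf V_j)\}.$$
The exponent in $M_N$ is the integral of $F(\text{slope})$ over the domain of the majorant. So $M_N$ is the average, over all permutations, of the product of $c_j$ over the cycle lengths $j$. The exponential formula gives
$$\Phi(z):=\sum_{N\ge0}M_Nz^N=\exp\sum_{j\ge1}c_j\frac{z^j}{j},\qquad 0\le z<1. \tag{3.13}$$

Let $Z_j=\mathsf S_j/\mathsf V_j^{1/2}$. Conditioning on the $|\xi_i|$ shows that $\mathbb Ee^{sZ_j}\le e^{s^2/2}$. Integrating in $s$ against a centred normal law gives
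$$\mathbb Ee^{\lambda Z_j^2/2}\le(1-\lambda)^{-1/2},\qquad0\le\lambda<1. \tag{3.14}$$
Hence $1\le c_j\le\bar c$ for a constant $\bar c$. From (3.13) we get $M_k\le C(k+1)^{\bar c}$ and
$$NM_N=\sum_{j=1}^Nc_jM_{N-j}\asymp\sum_{k<N}M_k.$$
The polynomial bound on $M_k$ also gives
$$\Phi(e^{-\ell^2/N})-o(1)\le\sum_{k<N}M_k\le e\,\Phi(e^{-1/N}).$$
Since $\log\Phi(e^{-1/t})=\sum_{j\le t}c_j/j+O(1)$ for $t\ge1$, we conclude that
$$\log M_N=\sum_{j\le N}\frac{c_j-1}{j}+O(\log\ell). \tag{3.15}$$

Let $j_0=\max(1,\beta_1^{-2})$, so that $\log(nh/j_0)=(2\rho+o(1))\ell$. We split the sum in (3.15) into three ranges.

- For $j\le j_0/\ell$, we have $\mathsf V_jF\le K(0)^2j\beta_1^2=O(1/\ell)$, so $c_j\to1$ uniformly.
- For $\ell j_0\le j\le nh/\ell^5$, $Z_j$ is asymptotically standard normal, $\beta_0\mathsf V_j^{1/2}\to0$, and $\beta_1\mathsf V_j^{1/2}\to\infty$ in probability. Inequality (3.14) provides uniform integrability, so $c_j\to\frac12+\frac12(1-\lambda_1)^{-1/2}$ uniformly.
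- The remaining indices contribute $O(\log\ell)$.

This proves (3.11).

For (3.12), take $y'>\max(y,\rho/2)$ and $\lambda\in(0,1)$ with $L_\rho'(\lambda)=y'$. Tilt the law by $e^{\lambda Q_1/2}$. By (3.11), Markov's inequality and the differentiability of $L_\rho$, we have $Q_1/(2\ell)\to y'$ in tilted probability. Undoing the tilt gives
$$\mathbb P(Q_1\ge2y\ell)\ge\exp\{-(\lambda y'-L_\rho(\lambda)+o(1))\ell\}=\exp\{-(H_\rho(y')+o(1))\ell\}.$$
Now let $y'\downarrow\max(y,\rho/2)$. □

### Upper bounds

Fix $\epsilon\in(0,1)$ and $0<\eta<\alpha\epsilon/2$. Let $n_1=1$ and $n_{k+1}=n_k+\lceil n_k^{1-\eta}\rceil$. At time $n_k$, take a grid of $I$ with mesh $n_k^{-\eta}h_{n_k}$. Every pair $(n,x)$ then has a neighbour in the grid. There are $O(n^{2\eta}/h_n)$ grid pairs with $n\le n_k<2n$.

Fix $\rho'\in(0,\rho^*]$ and use it to define $Q_0,Q_1$. By (3.11), Markov's inequality and Lemma 3.4 with $p$ large, the event
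$$nh\,g(x)\le N\le3nh\,g(x),\qquad \lambda_0Q_0+\lambda_1Q_1>2\ell\{1+2\epsilon+L_{\rho'}(\lambda_1)\}$$
has probability at most $h^{1+\epsilon}$ at each grid pair, for large $n$. These probabilities are summable over the grid, as one sees by grouping the times into dyadic blocks. The restriction on $N$ holds eventually in every window. Taking all rational $\lambda_0,\lambda_1\in[0,1)$, we find that almost surely $(Q_0,Q_1)/(2\ell)$ is bounded along the grid, and each of its limit points satisfies
$$y_0+H_{\rho'}(y_1)\le1+2\epsilon. \tag{3.16}$$

*Theorem 2.1.* Take $\rho'=\rho^*$, so that $Q=Q_0+Q_1$. By Lemmas 3.2 and 3.3 and by (3.10),
$$\sup_{\psi\in\Psi}T(\psi)\le(1+o(1))Q^{1/2}+\sqrt{\epsilon\ell}+o(\sqrt\ell),$$
where $Q$ is evaluated at a neighbouring grid pair. Apply (3.16) and let $\epsilon\downarrow0$. By Remark 2.1, the upper limit in Theorem 2.1 is at most $\kappa(\rho^*)$. We also record that, almost surely,
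$$Q=O(\ell)\ \text{ on the grid},\qquad \sup_{x,\psi}|T(\psi)|=O(\sqrt\ell). \tag{3.17}$$

*Theorem 2.2(i).* Since $\rho<\rho^*$, there is $c_1>0$ with $\gamma_n\le n^{-c_1}(nh)^{1/2}$ for large $n$. For an admissible pair, normalize $\psi$ so that $v_\psi(x)=1$. Then (3.3) gives $\|\psi\|_\infty\le C\gamma_n$. Also $\sigma_\psi\le C\gamma_n$, because $v_\psi\le\|\psi\|_\infty^2$. By (3.6),
$$V(\psi)=(1+o(1))\,nh\,g(x)\|K\|^2,$$
so (3.8) holds. Apply (3.7) with $d=z\sigma_\psi(nh)^{-1/2}$ and $|z|\le\ell$:
$$V(\psi)^{-1/2}\sum_iK_i\psi(R_i-d)=T(\psi)-(1+o(1))z+o(1).$$
Monotonicity in $d$ and (3.17) locate the sign change. Uniformly over admissible pairs,
$$(nh)^{1/2}\,\frac{\hat m_{n;\psi}(x)-m(x)}{\sigma_\psi(x)}=T(\psi)+o(\sqrt\ell). \tag{3.18}$$

By Lemma 3.2, it remains to bound $T'(\psi)$ at a neighbouring grid pair. Take $\rho'\in(\rho,\rho^*)$. Let $\theta$ be the proportion of $V'(\psi)=\sum a_i^2\xi_i^2$ contributed by the indices with $\hat a_i\le\beta_0$. Splitting (3.9) at $\beta_0$ and $\beta_1$ gives
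$$T'(\psi)\le\sqrt{\theta Q_0}+\sqrt{(1-\theta)Q_1}+\frac{\|\psi\|_\infty Q}{\beta_1V'(\psi)^{1/2}}. \tag{3.19}$$
The last term is $O(\gamma_nh^{\rho'}\ell)=o(1)$.

We claim that $\theta\ge\tau-o(1)$; for this we may assume $\tau>0$. Let $\psi^\circ$ be $\psi$ clipped at $\pm\ell$. Since $p_x(|\psi|>\ell)\le\ell^{-2}$, inequality (3.3) gives $w_\psi-w_{\psi^\circ}=o(1)$. Hence
$$v_{\psi^\circ}\ge w_{\psi^\circ}^2/i(x)\ge\tau-o(1).$$
By (3.6) and Lemma 3.2, $V'(\psi^\circ)\ge(\tau-o(1))V'(\psi)$. The indices with $\hat a_i>\beta_0$ contribute at most $\ell^2Q/\beta_0^2=O(nh/\ell)$ to $V'(\psi^\circ)$. As $|\psi^\circ|\le|\psi|$, the claim follows.

Combine (3.16), (3.18) and (3.19), and then let $\epsilon\downarrow0$ and $\rho'\downarrow\rho$. This gives $\limsup D_n^+\le\kappa(\rho,\tau)$.

### Lower bounds

**Lemma 3.5** *Let $I'\subset I$ be a nondegenerate interval and let $0<\epsilon<1$. Suppose that events $E_{n,x,N}$ satisfy $\pi_0^N(E_{n,x,N})\ge h^{1-\epsilon}$ for large $n$, all $x\in I'$ and all $N\in[nh\,g(x),3nh\,g(x)]$. Then almost surely, for all large $n$, the corresponding event occurs in the window of some $x\in I'$.*

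**Proof.** Take at least $c/h$ disjoint windows centred in $I'$, and condition on the allocation of the observations to these windows. The windows are then independent. If all their counts are in the stated range, Lemma 3.4 gives each event probability at least $h^{1-\epsilon/2}$. The probability that none occurs is at most $\exp(-ch^{-\epsilon/2})$, which is summable. Almost surely, the counts are in range for all large $n$. □

*Theorem 2.1.* If $y<\kappa(\rho^*)^2$, then $H_{\rho^*}(y)<1$. By (3.12) and Lemma 3.5, eventually some window has $Q\ge2y\ell$. In view of (3.10), the proof of Theorem 2.1 is complete. □

*Theorem 2.2(i).* We begin with an observation. For each $\tau'<1$ there are $\phi\in\Psi_b$ and a nondegenerate interval $I'\subset I$ on which $\operatorname{eff}_\phi\ge\tau'$. Indeed, choose $\phi$ and a point of $I$ at which $w_\phi^2/v_\phi>\tau'\sup_Ii$, and use the continuity of $w_\phi$ and $v_\phi$.

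Suppose first that $\rho>0$. Fix $0<\rho'<\rho$, $\theta\in(\tau,1]$ and $y_0,y_1>0$ such that
$$y_0+H_{\rho'}(y_1)<1.$$
Choose $\phi$ and $I'$ as above, with $\theta\tau'>\tau$. For $x\in I'$, let $A$ be a tail set with $p_x(A)=\ell^{-3}$. Consider the following events in the window at $x$.

(a) The walk formed from the residuals in $A$ has $Q_1\ge2y_1\ell$, with $Q_1$ defined using $\rho'$.

(b) $\sum_{R_i\notin A}K_i\phi(R_i)\ge\{y_0\ell Nv_\phi(x)\|K\|^2\}^{1/2}$.

(c) $\big|\sum_{R_i\in A}K_i\phi(R_i)\big|\le N^{1/2}$.

Under $\pi_0^N$, the number of residuals in $A$ is $(1+o(1))N\ell^{-3}$ with probability tending to one. Condition on which residuals these are. Events (a) and (b) are then independent, and (3.12) applies to (a).

The sum in (b) has bounded, centred, independent and identically distributed terms. Its variance is $(\frac12+o(1))Nv_\phi\|K\|^2$. Since $\ell=o(N^{1/3})$, Cramér's moderate deviation theorem gives (b) probability $e^{-(y_0+o(1))\ell}$. By Hoeffding's inequality, (c) fails with probability at most $2e^{-c\ell^3}$. The intersection of the three events therefore has probability at least $h^{y_0+H_{\rho'}(y_1)+o(1)}$. By Lemma 3.5, it eventually occurs in some window.

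In that window, (b), (c) and (3.6) give $T(\phi)\ge(1+o(1))\sqrt{2y_0\ell}$. Let $\psi_1$ be a score that vanishes off $A$, is bounded by $\beta_1$, and takes the values $a_i=\min(\hat a_i^+,\beta_1)$ for the walk in (a). The equality case of (3.9) gives
$$S(\psi_1)\ge V(\psi_1)\ge Q_1\ge2y_1\ell,$$
so $T(\psi_1)\ge\sqrt{2y_1\ell}$. As $\beta_1$ tends to zero polynomially, (3.6) shows that $V(\psi_1)\sim nh\,g\,v_{\psi_1}\|K\|^2$. In particular, $\|\psi_1\|_\infty v_{\psi_1}^{-1/2}\le Ch^{-\rho'}$. Set
$$\psi=\sqrt\theta\,\frac{\phi}{v_\phi^{1/2}}+\sqrt{1-\theta}\,\frac{\psi_1}{v_{\psi_1}^{1/2}}.$$

Because $\phi$ is bounded and $p_x(A)\to0$, the two summands are asymptotically orthogonal in $L^2(p_x)$, and $v_\psi\to1$. Moreover, $w_\psi\ge\sqrt\theta\,w_\phi v_\phi^{-1/2}$. For large $n$ it follows that
$$\operatorname{eff}_\psi(x)\ge\theta\tau'-o(1)>\tau,\qquad\gamma_\psi(x)\le Ch^{-\rho'}\le\gamma_n.$$
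Thus $(x,\psi)$ is admissible. By (3.6) and the linearity of $S$,
$$T(\psi)\ge(1+o(1))\big\{\sqrt{\theta y_0}+\sqrt{(1-\theta)y_1}\big\}\sqrt{2\ell}.$$
By Remark 2.1, the factor in braces can be made arbitrarily close to $\kappa(\rho,\tau)$. With (3.18), this gives $\liminf D_n^+\ge\kappa(\rho,\tau)$.

If $\rho=0$, take $\theta=1$, $y_0<1$ and $\psi=\phi$, and omit (a). This score is eventually admissible because $\gamma_n\to\infty$. The same argument gives $\liminf D_n^+\ge1$. □

*Theorem 2.2(ii).* Choose $\phi$ and $I'$ with $\operatorname{eff}_\phi\ge\tau'>\tau$ on $I'$. Take $0<\epsilon<\min(\alpha/3,1-\alpha)$ so small that $n^{2\epsilon}(nh)^{1/2}\le\gamma_n$ for large $n$. For $x\in I'$, let $A$ be a tail set with $nh\,p_x(A)=n^{-3\epsilon}$, and put
$$b=n^\epsilon(nh)^{1/2},\qquad d=n^{\epsilon/2}(nh)^{-1/2},\qquad\psi=\phi+b\chi_A.$$
Since $b^2p_x(A)\to0$, we have $v_\psi=v_\phi+o(1)$. Also $w_\psi\ge w_\phi$. Hence $(x,\psi)$ is eventually admissible, and $\sigma_\psi(x)=O(1)$.

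Consider the event that exactly one observation in the window has $R_i-d\in A$, and that this observation has $R_i>d$ and $U_i\le1/2$. By (3.1), its $\pi_0^N$-probability is at least $cn^{-3\epsilon}$. By Lemma 3.5, it eventually occurs in some window. There, (3.7) and (3.17), applied to $\phi$, give
$$\sum_iK_i\psi(R_i-d)\ge K(1/2)\,b-O\big((nh\ell)^{1/2}+nhd\big)>0.$$
Therefore $\hat m_{n;\psi}(x)\ge m(x)+d$, and $D_n^+\ge cn^{\epsilon/2}\ell^{-1/2}\to\infty$. □
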